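# The Exact Price of Unknown Shape and Orientation in Adaptive Estimation of Smooth Multivariate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value at a point of a function on $\mathbb R^d$ is estimated in Gaussian white noise of intensity $\varepsilon\to0$. The Fourier transform of the function decays exponentially, at unknown rates and along unknown axes. The exact adaptive risk in this problem has been known to first order, and only for large unions of classes.

We determine all attainable risks, class by class, with an error negligible compared with the non-adaptive risk. They are indexed by probability measures on $GL_d(\mathbb R)$. If no orientation is favoured, a class whose effective spectrum has volume $S$ and semi-axes $s_1\ge\dots\ge s_d$ has the adaptive $\mathbf L_p$-risk $\varepsilon\sqrt S\,(\Lambda-\sqrt{2\log\Lambda}+o(1))$, where $\Lambda^2=p\log S+2\sum_{i<j}\log(s_i/s_j)$.

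*AMS subject classifications.* 62G05, 62G20, 62C20.
*Key words:* adaptive estimation, anisotropy, unknown rotation, second order minimax risk.

## 1 Introduction

This paper sharpens the main result of Lepski and Levit [14] on adaptation to anisotropic classes of infinitely smooth functions. One observes
$$dV(\mathbf x)=f(\mathbf x)\,d\mathbf x+\varepsilon\,dW(\mathbf x),\qquad \mathbf x\in\mathbb R^d,\tag{1.1}$$
and estimates $f$ at a given point, with the loss $|\cdot|^p$, $p>0$. Each class $\mathcal A_\alpha$ has an effective spectrum, of normalized volume $S$, which is comparable to an ellipsoid with semi-axes $s_1\ge\dots\ge s_d$. For known $\alpha$ the risk is of order $\varepsilon\sqrt S$. Theorems 5.1 and 6.1 of [14] give the adaptive risk
$$\varepsilon\sqrt{S\,(p+2(d-1))\log S}\;(1+o(1)).\tag{1.2}$$
They concern estimators which keep the parametric rate at $f=0$, and the risk is maximized over all classes with the same $S$. The lower bound needs an *ample* scale, one containing all rotations of needle-shaped spectra.

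A logarithmic payment for pointwise adaptation was found by Lepski [12]; see also Brown and Low [3]. First order constants for a scalar smoothness index were obtained in [17], [13] and [10]. Later work on partially ordered families of estimators [9], [6], and on linear functionals over unions of convex sets [4], [5], [8], gives optimality up to constant or logarithmic factors. An unknown orientation is known to cost a logarithm in the rate; see [16], [15] and the recent lower bound of Serdyukova [19]. To our knowledge, (1.2) is still the most precise result available when the axes are unknown.

We replace (1.2) by a description of all attainable risks. Put
$$\Psi(\lambda)=\lambda-\sqrt{2\log\lambda}.$$
For a probability measure $\nu$ on bandwidth matrices, let $\nu_\alpha$ be the mass of the unit ball around the matrix of the class $\mathcal A_\alpha$. Under the regularity conditions of Section 4, a single estimator has risk at most
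$$\varepsilon\sqrt S\,\Big\{\Psi\Big(\sqrt{p\log S+2\log(1/\nu_\alpha)}\Big)+o(1)\Big\}\tag{1.3}$$
on every class. Conversely, the risk of any estimator with the parametric rate at zero is at least (1.3), for one $\nu$ and all classes at once. Neither pooling of classes nor ampleness is needed.

For an invariant $\nu$ the quantity under the square root becomes
$$p\log S+2\sum_{i<j}\log(s_i/s_j).$$
With $d=3$ and $p=2$, the constant $6$ in (1.2) thus stays $6$ for needles, but becomes $4$ for discs and $2$ for balls. We also find, to the same precision, the ordinary minimax risk when only the orientation is unknown.

Several ingredients are borrowed. Comparing estimators through unions of their spectra is the idea of [14], and minimizing an estimated bias follows [6]. Summable weights are standard in model selection [1], [11]. A max–min combination of pairwise estimators appears in [8]. Estimating a normal mean while doing well at zero was studied by Bickel [2], and a correction of the type $\sqrt{2\log\lambda}$ is known for sparse normal means from Johnstone [7]. The main difficulty here is to retain this precision among many incomparable estimators.

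Section 2 contains the notation and some geometry, and Section 3 treats a known class. The risk profiles (1.3) are defined in Section 4. Section 5 shows that they are attained, and Section 6 that they cannot be improved.

## 2 The model

**Observations in the frequency domain.** Our classes are translation invariant, so we estimate $f(0)$. All sets $E\subset\mathbb R^d$ below are Borel and symmetric about the origin. Put
$$S(E)=(2\pi)^{-d}\operatorname{vol}E,\qquad \sigma(E)=\varepsilon\sqrt{S(E)},\qquad F(E)=(2\pi)^{-d}\int_E\hat f(\mathbf t)\,d\mathbf t .$$
Then $F(\mathbb R^d)=f(0)$. For bounded $E$, let $\varphi_E$ be the real function with Fourier transform $\mathbf 1_E$. The statistic
$$Y(E)=\int\varphi_E\,dV=F(E)+\zeta(E)$$
is additive in $E$. The variables $\zeta(E)$ are jointly Gaussian and centered, with $\mathbf E\,\zeta(E)\zeta(E')=\sigma^2(E\cap E')$.

**Classes and scales.** Write $|B|=|\det B|$ and $H_{\mathbf r}(\mathbf t)=\sum_i|t_i|^{r_i}$. As in [14], $\mathcal A_\alpha$ consists of the continuous real $f\in\mathbf L_2(\mathbb R^d)$ with
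$$|\hat f(\mathbf t)|\le\alpha(\mathbf t)=R\,|\Gamma|\exp\{-H_{\mathbf r}(\Gamma\mathbf t)\}.$$
Here $\Gamma\in GL_d$ is arbitrary, and $(R,\mathbf r)$ lies in a fixed compact subset of $(0,\infty)^{d+1}$. A *scale* is a set $\mathcal K=\mathcal K_\varepsilon$ of such functions $\alpha$. The risk of an estimator is
$$\mathcal R_\alpha(\tilde f)=\sup_{f\in\mathcal A_\alpha}\big(\mathbf E_f|\tilde f-f(0)|^p\big)^{1/p}.$$

Positive constants $c,C$ depend only on $d$, $p$, this compact set and the exponent $M$ of Section 4. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. For large arguments, $\Psi$ is increasing and 1-Lipschitz.

**A distance between bandwidth matrices.** With the operator norm, define
$$\rho(B,B')=\log\max\big(\|B^{-1}B'\|,\|B'^{-1}B\|\big).$$
This is a left-invariant pseudometric on $GL_d$. Its closed balls are denoted by $U(B,x)$. A set of matrices is *separated* if all mutual distances exceed 1.

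Let $\mathbf B$ be the Euclidean unit ball. We call $K$ a *body with matrix* $B$ if $C_0^{-1}B\mathbf B\subset K\subset C_0B\mathbf B$, where $C_0$ is a sufficiently large constant.

**Lemma 2.1.** *(a) A separated subset of $U(B,x)$ has at most $Ce^{2d^2x}$ elements.*

*(b) Bodies $K,K'$ with matrices $B,B'$ satisfy $\sigma^2(K\cap K')\le Ce^{-\rho(B,B')/2}\sigma(K)\sigma(K')$.*

*(c) If three bodies satisfy $\sigma(K\cap K')\ge\delta\sigma(K)$ and $\sigma(K\cap K'')\ge\delta\sigma(K)$, then $\sigma(K'\cap K'')\ge c\,\delta^d\sigma(K)$.*

*Proof.* By invariance take $B=I$. Matrices in $U(I,x)$ and their inverses have norms at most $e^x$. Two of them which differ by at most $e^{-x}$ in norm are within $\rho$-distance $\log2$. Comparing volumes in $\mathbb R^{d^2}$ gives (a).

Let $s_i$ be the singular values of $B'$. Then
$$S(K)\asymp1,\qquad S(K')\asymp\prod s_i,\qquad S(K\cap K')\le C\prod\min(1,s_i).$$
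Since $\rho(I,B')=\max|\log s_i|$, (b) follows. In (c) the same bound gives $\min s_i\ge c\delta^2$. So $K'$, and likewise $K''$, contains $c\delta^2\mathbf B$. $\square$

## 3 Minimax estimation for a known class

**The effective spectrum.** Let $\gamma=\sum1/r_i$ and $\kappa_{\mathbf r}=S(\{H_{\mathbf r}\le1\})$. The level sets $K_\alpha(y)=\{\mathbf t:H_{\mathbf r}(\Gamma\mathbf t)\le y\}$ satisfy $S(K_\alpha(y))=\kappa_{\mathbf r}y^\gamma/|\Gamma|$. Put
$$\ell=\ell_\alpha=\tfrac12\log\frac{|\Gamma|}{\varepsilon^2},\qquad S_\alpha=S(K_\alpha(\ell)),\qquad \sigma_\alpha^2=\varepsilon^2S_\alpha=\kappa_{\mathbf r}\ell^\gamma e^{-2\ell}.\tag{3.1}$$
We always assume $\ell\ge2$. For $\ell/2\le y\le2\ell$, the set $K_\alpha(y)$ is a body with matrix
$$B_\alpha=\Gamma^{-1}\operatorname{diag}(\ell^{1/r_1},\dots,\ell^{1/r_d}).$$

**Lemma 3.1.** *Fix $q>0$, and let $K^-_\alpha=K_\alpha(\ell-2\log\ell)$ and $K^+_\alpha=K_\alpha(\ell+(q+\gamma)\log\ell)$. For all sufficiently large $\ell$:*

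*(a) $\sigma(K_\alpha^\pm)=\sigma_\alpha(1+O(\ell^{-1}\log\ell))$;*

*(b) $|F(E)|\le\sigma_\alpha\ell^{-q}$ whenever $f\in\mathcal A_\alpha$ and $E\cap K^+_\alpha=\emptyset$;*

*(c) for $|\mu|\le\ell$, the function $\mu\varepsilon S(K^-_\alpha)^{-1/2}\varphi_{K_\alpha^-}$ belongs to $\mathcal A_\alpha$ and equals $\mu\sigma(K^-_\alpha)$ at the origin.*

*Proof.* Part (a) follows from the volume formula. For $y=\ell+(q+\gamma)\log\ell$,
$$(2\pi)^{-d}\int_{\mathbb R^d\setminus K_\alpha(y)}\alpha=R\kappa_{\mathbf r}\gamma\int_y^\infty x^{\gamma-1}e^{-x}dx\le C\ell^{-q-1}e^{-\ell},$$
which gives (b). The Fourier transform of the function in (c) vanishes off $K^-_\alpha$ and is bounded by $C\ell|\Gamma|e^{-\ell}$. On $K_\alpha^-$ we have $\alpha\ge R\ell^2|\Gamma|e^{-\ell}$. $\square$

Thus $Y(K^+_\alpha)$ has negligible bias, while (c) embeds a normal mean problem on a growing interval. The minimax risk on $\mathcal A_\alpha$ is therefore equivalent to $\sigma_\alpha(\mathbf E|\xi|^p)^{1/p}$, with $\xi$ standard normal.

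**Remark 3.1.** For $d>1$, (3.1) corrects the normalization of [14]. Formula (3.11) there integrates over the region where all coordinates exceed their cut-offs, whereas the bias comes from the region where at least one does. The resulting variance is too small by a factor depending on $\mathbf r$, equal to 2 when $d=2$ and $r_1=r_2=1$. By Lemma 3.1(c), that variance cannot be attained. We therefore read (1.2) with $S$ given by (3.1), which changes $\log S$ by $O(1)$. Our proofs use no result of [14].

## 4 Risk profiles on functional scales

**Profiles and regular scales.** For $v=v_\varepsilon>0$, let $\mathfrak F_p(v)$ be the set of estimators with $\mathbf E_0|\tilde f|^p\le v^p$. The restriction on estimators in [14] enters its lower bound only through this property, with $v=O(\varepsilon)$. We allow any $v$.

For a probability measure $\nu=\nu_\varepsilon$ on $GL_d$, put
$$n_\alpha=\log\frac{\sigma_\alpha^2}{v^2},\qquad \lambda_\alpha^2(\nu)=p\,n_\alpha+2\log\frac1{\nu(U(B_\alpha,1))}.\tag{4.1}$$
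For $v=\varepsilon$ we have $n_\alpha=\log S_\alpha$.

**Definition 4.1.** A scale is *$\nu$-regular*, with exponent $M\ge1$, if uniformly in $\alpha\in\mathcal K$, as $\varepsilon\to0$,
$$n_\alpha\to\infty,\qquad \lambda^2_\alpha(\nu)\le n_\alpha^M,\qquad \lambda_\alpha(\nu)\,\ell_\alpha^{-1}\log\ell_\alpha\to0 .$$

On such a scale, multiplying $v$ by a constant changes $\lambda_\alpha(\nu)$ by $o(1)$ and preserves regularity, with exponent $M+1$.

**The invariant profile.** If $B$ has singular values $s_1\ge\dots\ge s_d$, let
$$h(B)=\sum_{i<j}\log(s_i/s_j).$$
Below, $O$ denotes an orthogonal matrix and $dO$ the Haar probability measure.

**Proposition 4.1.** *(a) There is a probability measure $\nu_0$ such that, for all $B$,*
$$\nu_0(U(B,1))\ge c\,e^{-h(B)}(1+\rho(I,B))^{-d-1}.$$

*(b) The largest separated subset of the orbit $\{OB\}$ has cardinality $\asymp e^{h(B)}$.*

*(c) Every probability measure $\nu$ satisfies $\int\nu(U(OB,1))\,dO\le Ce^{-h(B)}$.*

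*Proof.* Under Lebesgue measure $dB$, the singular values have density proportional to $\prod_{i<j}(s_i^2-s_j^2)$; see [18]. Hence, under the left-invariant measure $\mathfrak m=|B|^{-d}dB$, the variables $x_i=\log s_i$ have density proportional to $\prod_{i<j}\sinh(x_i-x_j)\le e^{h}$. Also $|x_i(B)-x_i(B')|\le\rho(B,B')$. So (a) holds if the $\mathfrak m$-density of $\nu_0$ is proportional to $e^{-h}(1+\max|x_i|)^{-d-1}$.

Let $X=\{B':\max_i|x_i(B')-x_i(B)|\le1\}$, which is the 1-neighbourhood of the orbit. Then $\mathfrak m(X)\asymp e^{h(B)}$. For the lower bound, confine the differences $x_i(B')-x_i(B)$ to disjoint closed subintervals of $[0,1]$, taken in decreasing order.

Balls of radius $1/2$ around separated points of the orbit are disjoint and lie in $X$. This gives the upper bound in (b). Next, let $O_1B,\dots,O_JB$ be a maximal subset of the orbit with mutual distances exceeding 2. The balls of radius 3 around these points cover $X$, so $J\ge ce^{h(B)}$. Finally, $\sum_j\nu(U(OO_jB,1))\le1$ for every $O$. Integrating in $O$ gives (c). $\square$

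Take $v=\varepsilon$. With $s_i$ the singular values of $B_\alpha$, define
$$\Lambda_\alpha^2=p\log S_\alpha+2h(B_\alpha)=(p+2(d-1))\log S_\alpha-4\sum_{i=2}^d(i-1)\log s_i+O(1).\tag{4.2}$$
Suppose that, uniformly on the scale,
$$S_\alpha\to\infty,\qquad h(B_\alpha)\le\log^MS_\alpha,\qquad \Lambda_\alpha\ell_\alpha^{-1}\log\ell_\alpha\to0.\tag{4.3}$$
Since $\rho(I,B_\alpha)\le C\Lambda_\alpha^2$, Proposition 4.1(a) gives $\lambda_\alpha(\nu_0)\le\Lambda_\alpha+o(1)$. So the scale is $\nu_0$-regular, with exponent $M+1$.

The regular non-parametric scales, for which [14] asserts optimality, satisfy
$$s_d\to\infty,\qquad \ell_\alpha\ge\tau\log(1/\varepsilon)\quad\text{for some fixed }\tau>0.\tag{4.4}$$
Then $\Lambda_\alpha^2=O(\log S_\alpha)=O(\ell_\alpha)$, and (4.3) holds. Condition (4.3) also admits degenerating angles between the axes, and semi-axes which stay bounded or tend to zero. We do not treat the very slow rates for which its last requirement fails.

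## 5 The adaptive estimator

**Theorem 5.1.** *For any $v$, $\nu$ and $M$ there is an estimator $f^*\in\mathfrak F_p(v)$ such that, on every $\nu$-regular scale with exponent $M$,*
$$\limsup_{\varepsilon\to0}\ \sup_{\alpha\in\mathcal K}\Big\{\sigma_\alpha^{-1}\mathcal R_\alpha(f^*)-\Psi(\lambda_\alpha(\nu))\Big\}\le0.$$

By the comment after Definition 4.1, it suffices to obtain $f^*\in\mathfrak F_p(Cv)$. Throughout this section, $f$, $Y$, $F$, $\zeta$, standard deviations and estimators are measured in units of $v$.

**A weighted net of spectra.** Let $n(B)=\log(\varepsilon^2|B|/v^2)$. A body with matrix $B$ has $\sigma(K)\asymp e^{n(B)/2}$. Choose a maximal separated subset of $GL_d$ containing a matrix $B_0$ with $n(B_0)=2$. Give $B_0$ the weight $w(B_0)=1$, and every other element $A$ the weight $w(A)=\nu(U(A,2))$. By Lemma 2.1(a), $\sum w(A)\le C$. Retain only those $A$ for which
$$n(A)\ge2,\qquad w(A)\ge\exp(-n(A)^M).$$

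Consider the functions $g(\mathbf t)=H_{\mathbf r}(T\mathbf t)$ with $\rho(I,T)\le2$. All the sets $\{g\le2\}$ lie in a fixed ball. In the uniform norm on that ball, $g$ is a Hölder continuous function of $(T,\mathbf r)$. For a retained $A$, put $\delta=n(A)^{-M}$ and take a $\delta$-net of $Q(A)\le Cn(A)^C$ such functions $g'$. Attach to $A$ the bodies $A\{g'\le1+\delta\}$.

Enumerate all these bodies as $K_i$, with matrices $A_i$. Write $n_i=n(A_i)$, $\sigma_i=\sigma(K_i)$ and
$$t_i^2=p\,n_i+2\log\frac{Q(A_i)}{w(A_i)}+n_i^{1/3}.$$
Since the weights are summable,
$$\sum_i\sigma_i^p\exp\{(n_i^{1/3}-t_i^2)/2\}\le C,\tag{5.1}$$
and at most $C\exp(x^M)$ retained matrices have $n(A)\le x$. Hence, for some constant $m\ge1$,
$$t_i\le n_i^m,\qquad Q(A_i)\le n_i^m,\qquad\#\{i:n_i\le x\}\le\exp(x^m).\tag{5.2}$$
Fix $a=d(m+1)+1$.

**Proposition 5.1.** *Uniformly on a $\nu$-regular scale with exponent $M$, for small $\varepsilon$, each $\alpha$ has an index $k$ with*
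$$n_k=n_\alpha+O(1),\qquad t_k\le\lambda_\alpha(\nu)+o(1),\qquad\sigma_k=\sigma_\alpha\big(1+o(1/\lambda_\alpha(\nu))\big),$$
*such that every $f\in\mathcal A_\alpha$ satisfies*
$$|F(E)|\le\sigma_kn_k^{-4a}\quad\text{whenever }E\cap K_k=\emptyset.\tag{5.3}$$

*Proof.* Choose $A$ in the separated set with $\rho(A,B_\alpha)\le1$. Then $n(A)=n_\alpha+O(1)$ and $w(A)\ge\nu(U(B_\alpha,1))\ge\exp(-n_\alpha^M/2)$. So $A$ is retained.

Apply Lemma 3.1 with $q=8a$. We have $K^+_\alpha=A\{g\le1\}$ for one of the functions $g$ above. A nearest $g'$ in the net satisfies
$$\{g\le1\}\subset\{g'\le1+\delta\}\subset\{g\le1+2\delta\}.$$
The corresponding $K_k$ contains $K^+_\alpha$, and its volume is larger by a factor of at most $(1+2\delta)^\gamma$. Since $\delta\lambda_\alpha(\nu)\to0$ and $n_k\le\ell_\alpha^2$, Lemma 3.1 gives (5.3) and the claim about $\sigma_k$. Finally, $t_k^2\le\lambda_\alpha^2(\nu)+Cn_\alpha^{1/3}$, while $\lambda_\alpha^2(\nu)\ge pn_\alpha$. $\square$

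**What should be done with several plausible spectra?** The idea is to look at their intersections. If two plausible spectra barely meet, the estimator based on their intersection has almost no noise, and its bias turns out to be almost non-random. Otherwise all plausible spectra are close to the true one. There are then so few of them that a much lower threshold suffices. Switching between these two cases acts like hard thresholding, which produces the second term of $\Psi$.

**The procedure.** Put $u_{ij}=(n_i+n_j)^m\sigma(K_i\cap K_j)$. The evidence against $K_i$ is measured by
$$\Delta_i=\max\Big\{e^{n_i/4},\ \sup_j\big(|Y(K_j\setminus K_i)|-t_j\sigma_j\big),\ \sup_{j,l}\big(|Y((K_j\cap K_l)\setminus K_i)|-u_{jl}\big)\Big\}.$$
Let $(\hat\imath,\hat\jmath)$ be the first pair attaining
$$\hat u=\min_{i,j}\max(\Delta_i,\Delta_j,u_{ij}),$$
and put $L=4\log\hat u$. Note that $n_{\hat\imath},n_{\hat\jmath}\le L$. We show below that $\hat u<\infty$ almost surely, so the minimum is attained, by (5.2). If $\hat u=\infty$, put $f^*=0$.

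With the finite set $\mathcal W=\{i:\Delta_i<\hat u,\ \sigma_i\le\hat uL^{3a}\}$, define
$$\theta_1=Y(K_{\hat\imath}\cap K_{\hat\jmath}),\qquad \theta_2=\max_{i\in\mathcal W}\min_{j\in\mathcal W}\big\{Y(K_i\cup K_j)+(\sigma_j-\sigma_i)\log L\big\}.$$
If $\mathcal W$ is empty, put $\theta_2=\theta_1$. The estimator $f^*$ is the point of the interval
$$[\theta_1-\hat uL^{2a},\ \theta_1+\hat uL^{2a}]\tag{5.4}$$
nearest to $\theta_2$.

Its risk will be reduced to the following scalar bound.

**Lemma 5.1.** *Let $\xi$ be standard normal and $0<\eta<1$. For all sufficiently large $\tau$,*
$$\sup_{y\ge0}\mathbf E\max\{\tau/2,\ y\mathbf 1(y+\xi\le\tau)\}^p\le(\Psi(\tau)+\eta)^p.$$

*Proof.* Let $z=\sqrt{2\log\tau}$ and $y_0=\tau-z+\eta$. The case $y\le y_0$ is trivial. For $y_0<y\le\tau+z$, the expectation is at most
$$y^p\big(1-c\bar\Phi(z-\eta)\big)\le y_0^p\Big(1+\frac{Cz}\tau\Big)\Big(1-\frac{ce^{\eta z}}{z\tau}\Big)\le y_0^p.$$
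For $y>\tau+z$, it is at most $(\tau/2)^p+\tau^p\sup_{x\ge z}(1+x)^p\bar\Phi(x)=(2^{-p}+o(1))\tau^p$. $\square$

**Proof of Theorem 5.1.** Fix $f$ and $k$ satisfying (5.3). Write $K,n,\sigma,t$ for $K_k,n_k,\sigma_k,t_k$, and put $b=\sigma n^{-4a}$ and $\xi=\zeta(K)/\sigma$.

*Step 1: a rough bound.* Let $Z$ be the least non-negative number such that, for all $i,j$,
$$|\zeta(K_j\setminus K)|\le t_j\sigma_j+Z,\qquad|\zeta(E)|\le(n_i+n_j)^m\sigma(E)+Z,$$
where $E$ is any of $K_i\cap K_j$, $(K_i\cap K_j)\setminus K$ and $(K\cap K_j)\setminus K_i$.

The increasing function $G(x)=(e+x)\log^{2a}(e+x)$ satisfies $G(xy)\le CG(x)G(y)$. So, for $x\ge 0$, a centered Gaussian $X$ with standard deviation at most $s$ satisfies
$$\mathbf E\big[G^p(|X|-xs);\,|X|>xs\big]\le CG^p(s)e^{-x^2/2}.$$
Summing these bounds and using (5.1)–(5.2), we get
$$\mathbf E\,G^p(Z)\le C+C\sum_jG^p(\sigma_j)\Big(e^{-t_j^2/2}+\sum_ie^{-(n_i^{2m}+n_j^{2m})/2}\Big)\le C.\tag{5.5}$$

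By (5.3) and the definitions,
$$\Delta_k\le\max(e^{n/4},b+Z),\qquad \hat u\le\max(\Delta_k,(2n)^m\sigma).\tag{5.6}$$
The identity
$$\theta_1-Y(K)=Y((K_{\hat\imath}\cap K_{\hat\jmath})\setminus K)-Y(K\setminus K_{\hat\imath})-Y((K\cap K_{\hat\imath})\setminus K_{\hat\jmath})$$
has terms controlled by $\Delta_k$, $\Delta_{\hat\imath}$ and $\Delta_{\hat\jmath}$ respectively. It gives
$$|\theta_1-f(0)|\le3\hat u+\Delta_k+2(n+L)^m\sigma+b+\sigma|\xi|.\tag{5.7}$$
Together with (5.4) and (5.6), this yields
$$|f^*-f(0)|\le CG(Cn^m\sigma+Z)+\sigma|\xi|\le Cn^C\sigma+CG(Z)+\sigma|\xi|.\tag{5.8}$$
Taking $f=0$ and $A_k=B_0$, we obtain $\mathbf E_0|f^*|^p\le C$. This is the required bound at zero.

*Step 2: a likely event.* From now on $n$ is large. Let
$$\mathcal V=\{j:\ n_j\le3n,\ \sigma^2(K\cap K_j)\ge(4n)^{-8a}\sigma\sigma_j\}.$$
By Lemma 2.1(b), $\rho(A_j,A_k)\le C\log n$ for $j\in\mathcal V$. By Lemma 2.1(a) and (5.2), $\#\mathcal V\le n^C$. Consider
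$$\Omega=\big\{Z\le e^{n/4},\ \ |\xi|\le\log n,\ \ |\zeta(K_j\setminus K)|\le\sigma_j\log n\ \text{ for all }j\in\mathcal V\big\}.$$
We have $\mathbf P(\Omega^c)\le Ce^{-pn/4}+n^Ce^{-(\log n)^2/2}$.

Put $D=|f^*-f(0)|/\sigma$. By (5.5), (5.8) and the Cauchy–Schwarz inequality,
$$\mathbf E[D^p;\Omega^c]\le Cn^C\,\mathbf P(\Omega^c)^{1/2}+C\sigma^{-p},\tag{5.9}$$
which decreases faster than every power of $n$. In Steps 3–5 we work on $\Omega$, where (5.6) gives
$$\Delta_k\le2\sigma n^{-4a},\qquad\hat u\le(2n)^m\sigma,\qquad L\le3n.$$

*Step 3: the error of $\theta_2$ when $\hat u\ge\sigma n^{-3a}$.* Here $L\ge n$ and $\Delta_k<\hat u$, so $k\in\mathcal W$. Let $j\in\mathcal W$. Then $n_j\le L\le3n$. Both $\Delta_j$ and $\Delta_k$ are less than $\hat u$, so minimality forces $u_{jk}\ge\hat u$. Thus
$$\sigma(K\cap K_j)\ge\hat u(4n)^{-m},\qquad \max(\sigma,\sigma_j)\le\hat u(3n)^{3a}.$$
Therefore $j\in\mathcal V$, and $|Y(K\cup K_j)-Y(K)|\le b+\sigma_j\log L$.

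In the definition of $\theta_2$, take $i=k$ for a lower bound and $j=k$ for an upper bound. This gives $|\theta_2-Y(K)|\le b+\sigma\log L$, and hence
$$|\theta_2-f(0)|\le3\sigma\log n.\tag{5.10}$$

*Step 4: the error of $\theta_1$ when $\hat u\le\sigma n^{-a}$.* Call an index $l$ *thin* if $n_l\le3n$ and $\sigma(K\cap K_l)\le\sigma n^{-m-1}$. With $C_1=4^m+6^m+2$, let $\mathcal J$ be the set of thin $j$ such that
$$|F((K\cap K_l)\setminus K_j)|\le C_1\sigma/n\quad\text{for all thin }l.\tag{5.11}$$
The set $\mathcal J$ does not depend on the noise. For $j,l\in\mathcal J$,
$$F(K\setminus K_j)-F(K\setminus K_l)=F((K\cap K_l)\setminus K_j)-F((K\cap K_j)\setminus K_l)=O(\sigma/n).$$
So there is a *non-random* $\mu$ with $F(K\setminus K_j)=\sigma\mu+O(\sigma/n)$ for all $j\in\mathcal J$. If $\mathcal J$ is empty, take $\mu=0$.

One of $\hat\imath,\hat\jmath$ is thin. Otherwise Lemma 2.1(c) would give
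$$\hat u\ge\sigma(K_{\hat\imath}\cap K_{\hat\jmath})\ge c\sigma n^{-d(m+1)}>\sigma n^{-a}.$$
Suppose that $\hat\jmath$ is thin. For $j\in\{\hat\imath,\hat\jmath\}$ and any thin $l$, the definitions of $\Delta_j$ and $Z$ give
$$|F((K\cap K_l)\setminus K_j)|\le u_{kl}+\hat u+(6n)^m\sigma(K\cap K_l)+Z\le C_1\sigma/n.$$
So both indices satisfy (5.11), and $\hat\jmath\in\mathcal J$.

Now write
$$\theta_1=F(K\cap K_{\hat\jmath})-F((K\cap K_{\hat\jmath})\setminus K_{\hat\imath})+F((K_{\hat\imath}\cap K_{\hat\jmath})\setminus K)+\zeta(K_{\hat\imath}\cap K_{\hat\jmath}).$$
The last three terms are bounded in absolute value by $C_1\sigma/n$, $b$ and $\hat u+Z$. Hence $f(0)-\theta_1=\sigma\mu+O(\sigma/n)$.

Also $|\zeta(K\cap K_{\hat\jmath})|\le u_{k\hat\jmath}+Z=O(\sigma/n)$. Therefore $Y(K\setminus K_{\hat\jmath})=\sigma(\mu+\xi)+O(\sigma/n)$. The absolute value of this statistic is at most $t\sigma+\hat u$. We have shown that
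$$|\theta_1-f(0)|\le\sigma(|\mu|+C/n),\qquad|\mu+\xi|\le t+C/n.\tag{5.12}$$

*Step 5: conclusion.* There are three cases.

- If $\hat u>\sigma n^{-a}$, then (5.7) gives $|\theta_1-f(0)|\le Cn^m\sigma\le\hat uL^{2a}$. So the interval (5.4) contains $f(0)$, and $f^*$ is at least as close to $f(0)$ as $\theta_2$ is.
- If $\sigma n^{-3a}\le\hat u\le\sigma n^{-a}$, then both (5.10) and (5.12) hold, and $f^*$ lies between $\theta_1$ and $\theta_2$.
- If $\hat u<\sigma n^{-3a}$, then (5.12) holds and $|f^*-\theta_1|\le C\sigma/n$.

Thus, on $\Omega$,
$$D\le\max\big\{3\log n,\ (|\mu|+C/n)\,\mathbf 1(|\mu+\xi|\le t+C/n)\big\}.$$
Since $t\ge\sqrt{pn}$, we have $3\log n\le t/2$. Apply Lemma 5.1 with $y=|\mu|+C/n$ and $\tau=t+2C/n$, changing the sign of $\xi$ if $\mu<0$. Together with (5.9) and $t\le n^m$, this gives
$$(\mathbf ED^p)^{1/p}\le\Psi(t)+o(1)$$
uniformly in $f$ and $k$ as $n\to\infty$. Proposition 5.1 completes the proof. $\square$

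## 6 Optimality

We now show that Theorem 5.1 exhausts the attainable risks.

**Theorem 6.1.** *Let the scale be $\bar\nu$-regular for some $\bar\nu$. For any estimators $\tilde f\in\mathfrak F_p(v)$ there are probability measures $\nu=\nu_\varepsilon$ such that the scale is $\nu$-regular and*
$$\liminf_{\varepsilon\to0}\ \inf_{\alpha\in\mathcal K}\Big\{\sigma_\alpha^{-1}\mathcal R_\alpha(\tilde f)-\Psi(\lambda_\alpha(\nu))\Big\}\ge0.$$
*In particular, the estimator of Theorem 5.1 built from $\nu$ satisfies $\mathcal R_\alpha(f^*)\le\mathcal R_\alpha(\tilde f)+o(\sigma_\alpha)$, uniformly on the scale.*

The proof counts the classes on which an estimator can do well. We use the standard device of truncated likelihood ratios.

**Proposition 6.1.** *For each $0<\eta<1$ there is $\delta>0$ with the following property. Let $\lambda\ge1/\delta$, and let $\alpha_1,\dots,\alpha_N$ have separated matrices. Assume that $\sigma_{\alpha_j}\ge\sigma>0$ and $\lambda\log\ell_{\alpha_j}\le\delta\ell_{\alpha_j}$ for all $j$. Then*
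$$\max_j\sigma_{\alpha_j}^{-1}\mathcal R_{\alpha_j}(\tilde f)>\Psi(\lambda)-\eta\tag{6.1}$$
*in each of the following cases:*

*(a) $\tilde f\in\mathfrak F_p(v)$, $(v/\sigma)^p\le\lambda^{-3}$ and $\lambda^2\le p\log(\sigma^2/v^2)+2\log N$;*

*(b) $\tilde f$ is arbitrary, $p\ge1$, all $\sigma_{\alpha_j}$ equal $\sigma$, and $\lambda^2\le2\log N$.*

*Proof.* Limits in this proof refer to $\delta\to0$ with $\eta$ fixed. By Lemma 2.1(a), we can keep $J\ge N\lambda^{-C}$ of the classes so that their mutual distances exceed $16\log\lambda$. For these, put
$$\sigma_j=\sigma(K^-_{\alpha_j}),\qquad X_j=Y(K^-_{\alpha_j})/\sigma_j.$$
By Lemma 3.1(a), $\sigma_j=\sigma_{\alpha_j}(1+o(1/\lambda))$. Under $\mathbf P_0$ the $X_j$ are standard normal. By Lemma 2.1(b), their correlations lie in $[0,C\lambda^{-8}]$.

Let $z=\sqrt{2\log\lambda}$ and $\mu=\lambda-z-\eta/2$. Let $f_j\in\mathcal A_{\alpha_j}$ be the function of Lemma 3.1(c), so that $f_j(0)=\mu\sigma_j$. By the Cameron–Martin formula, $d\mathbf P_{f_j}/d\mathbf P_0=\exp(\mu X_j-\mu^2/2)$. Put
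$$\mathcal L_j=e^{\mu X_j-\mu^2/2}\,\mathbf 1(X_j\le\mu+z),\qquad \mathcal L=J^{-1}\sum_j\mathcal L_j.$$
Then $\mathbf E_0\mathcal L_j=\Phi(z)=1-o(1/\lambda)$, and
$$\mathcal L_j\le e^{(\mu+z)^2/2}\le e^{\lambda^2/2-\eta\lambda/4}.$$

Let $i\ne j$, and let $\xi,\xi'$ be standard normal with the same correlation $\varrho$ as $X_i,X_j$. A Gaussian change of measure gives
$$\mathbf E_0\mathcal L_i\mathcal L_j=e^{\mu^2\varrho}\,\mathbf P\big(\max(\xi,\xi')\le z-\mu\varrho\big)\le e^{\mu^2\varrho}\big(\Phi^2(z)+\varrho\big).$$
The inequality holds because the derivative of $\mathbf P(\max(\xi,\xi')\le z)$ in $\varrho$ is the joint density at $(z,z)$, which is less than 1. Consequently
$$\operatorname{Var}_0\mathcal L\le\lambda^CN^{-1}e^{\lambda^2/2-\eta\lambda/4}+\lambda^{-4}.\tag{6.2}$$

(a) Suppose that (6.1) fails. Then the risk at $f_j$ is at most $\sigma_j(\mu-\eta/3)$. Outside the event $\mathcal E=\{\tilde f>\eta\sigma/12\}$, the error at $f_j$ is at least $\sigma_j(\mu-\eta/6)$. Markov's inequality gives
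$$\mathbf P_{f_j}(\mathcal E)\ge1-\big(1-\eta/(6\lambda)\big)^p\ge c\eta/\lambda.$$
Truncation removes only $o(1/\lambda)$, so $\mathbf E_0[\mathcal L;\mathcal E]\ge c\eta/\lambda$ with a smaller $c$.

On the other hand, $\mathbf P_0(\mathcal E)\le(12v/(\eta\sigma))^p$. The Cauchy–Schwarz inequality, (6.2) and the assumptions now give
$$c\eta^2\lambda^{-2}\le\mathbf P_0(\mathcal E)\,\mathbf E_0\mathcal L^2\le(12/\eta)^p\big(2\lambda^{-3}+\lambda^Ce^{-\eta\lambda/4}\big).$$
This is impossible for large $\lambda$.

(b) Here (6.2) gives $\mathbf E_0|\mathcal L-1|=o(1/\lambda)$. The same holds for the variable $\mathcal L'$ built from the functions $-f_j$. Put $\theta=\sigma(\mu-\eta/4)$, so that $f_j(0)\ge\theta$. By convexity, $(\theta-x)_+^p+(\theta+x)_+^p\ge2\theta^p$ for all $x$. Therefore
$$\max_j\mathcal R^p_{\alpha_j}(\tilde f)\ge\tfrac12\mathbf E_0\big[\mathcal L(\theta-\tilde f)_+^p+\mathcal L'(\theta+\tilde f)_+^p\big]\ge\theta^p\,\mathbf E_0\min(\mathcal L,\mathcal L')=\theta^p\big(1-o(1/\lambda)\big).$$
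Since $\theta=\sigma(\Psi(\lambda)-3\eta/4)$, (6.1) follows. $\square$

**Proof of Theorem 6.1.** Fix $0<\eta<1$. For positive integers $j,k$, say that $\alpha\in\mathcal K$ has *type* $(j,k)$ if
$$j\le n_\alpha<j+1,\qquad pj/2\le k\le\lambda_\alpha^2(\bar\nu),\qquad \mathcal R_\alpha(\tilde f)\le\sigma_\alpha\big(\Psi(\sqrt k)-\eta\big).$$
Apply Proposition 6.1(a) with $\sigma=ve^{j/2}$ and $\lambda=\sqrt k$. For small $\varepsilon$, regularity supplies all its assumptions except the one on $N$. Hence every non-empty separated set of matrices of type $(j,k)$ has fewer than $e^{(k-pj)/2}$ elements.

For each type that occurs, choose a maximal such set, and let $\nu_{jk}$ be the uniform distribution on it. Take any probability measure
$$\nu\ge\tfrac12\bar\nu+\tfrac18\sum_{j,k}(jk)^{-2}\nu_{jk}.$$
Then $\lambda_\alpha^2(\nu)\le\lambda_\alpha^2(\bar\nu)+2\log2$, so the scale is $\nu$-regular. If $\alpha$ has type $(j,k)$, then $U(B_\alpha,1)$ contains an atom of $\nu_{jk}$. Hence
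$$\lambda_\alpha^2(\nu)\le p(j+1)+(k-pj)+2\log(8j^2k^2)\le k+C\log k.\tag{6.3}$$

Suppose that some $\alpha\in\mathcal K$ has $\mathcal R_\alpha(\tilde f)\le\sigma_\alpha(\Psi(\lambda)-2\eta)$, where $\lambda=\lambda_\alpha(\nu)$. Put $j=\lfloor n_\alpha\rfloor$ and $k=\lceil(\lambda-\eta)^2\rceil$. For small $\varepsilon$ we have $pj/2\le k\le\lambda^2_\alpha(\bar\nu)$ and $\Psi(\sqrt k)\ge\Psi(\lambda)-\eta$. So $\alpha$ has type $(j,k)$, and (6.3) gives
$$\lambda^2\le\lambda^2-2\eta\lambda+C\log\lambda.$$
This is impossible, because $\lambda\to\infty$ uniformly on the scale. Letting $\eta=\eta(\varepsilon)$ tend to zero slowly enough completes the proof. $\square$

**The price of each shape.** Let $O\alpha$ denote the rotated function $\alpha(O^{-1}\cdot)$. Its matrix is $OB_\alpha$.

**Corollary 6.1.** *Assume (4.3). One estimator in $\mathfrak F_p(\varepsilon)$ satisfies, uniformly on the scale,*
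$$\mathcal R_\alpha(f^*)\le\varepsilon\sqrt{S_\alpha}\,\big(\Lambda_\alpha-\sqrt{2\log\Lambda_\alpha}+o(1)\big).$$
*Conversely, let $\mathbf E_0|\tilde f|^p=O(\varepsilon^p)$. Then, uniformly in $\alpha\in\mathcal K$,*
$$\mathcal R_{O\alpha}(\tilde f)\ge\varepsilon\sqrt{S_\alpha}\,\big(\Lambda_\alpha-\sqrt{2\log\Lambda_\alpha}-o(1)\big)$$
*for all $O$ outside a set, depending on $\alpha$, of Haar measure $o(1)$.*

*Proof.* The first claim is Theorem 5.1 with $\nu_0$. For the second, note that (4.3) is rotation invariant. Apply Theorem 6.1 to the scale of all $O\alpha$ to obtain $\nu$. By Proposition 4.1(c), we have $\nu(U(OB_\alpha,1))\le\Lambda_\alpha e^{-h(B_\alpha)}$ outside a set of measure $C/\Lambda_\alpha$. For these $O$, $\lambda_{O\alpha}(\nu)\ge\Lambda_\alpha-o(1)$. $\square$

Under (4.4), formula (4.2) shows that this upper bound implies (1.2). Its leading constant is strictly smaller unless $s_2=S_\alpha^{o(1)}$. An ample scale contains all rotations of such a class, so the lower bound (1.2) follows as well.

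**Scales which are not ample.** For a family $\mathcal K'$, let $N(\mathcal K')$ be the largest cardinality of a separated subset of $\{B_\alpha:\alpha\in\mathcal K'\}$.

**Corollary 6.2.** *Let $\mathcal K$ be any scale satisfying (4.4), and let $\mathcal K_j=\{\alpha\in\mathcal K:j\le\log S_\alpha<j+1\}$. One estimator in $\mathfrak F_p(\varepsilon)$ satisfies*
$$\sup_{\alpha\in\mathcal K_j}\sigma_\alpha^{-1}\mathcal R_\alpha(f^*)\le\Psi\Big(\sqrt{pj+2\log N(\mathcal K_j)}\Big)+o(1),$$
*uniformly over the non-empty $\mathcal K_j$. Every estimator in $\mathfrak F_p(\varepsilon)$ satisfies the reverse inequality, also uniformly.*

*Proof.* On $\mathcal K_j$ we have $\rho(I,B_\alpha)\le j+C$ and $j=O(\ell_\alpha)$. Lemma 2.1(a) gives $\log N(\mathcal K_j)\le Cj$. Mix the uniform distributions on largest separated subsets, with weights proportional to $j^{-2}$. The scale is regular for this mixture, and Theorem 5.1 gives the upper bound. The lower bound is Proposition 6.1(a) with $\sigma=\varepsilon e^{j/2}$. $\square$

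Thus the constant in (1.2) is the correct one on $\mathcal K_j$ if and only if $\log N(\mathcal K_j)=(d-1+o(1))j$.

**No restriction at zero.** Finally, the freedom in choosing $v$ gives ordinary minimax risks.

**Corollary 6.3.** *Let $p\ge1$, and let all classes of $\mathcal K$ have the same $\sigma_\alpha=\sigma$. Suppose that $N=N(\mathcal K)$ is finite and tends to infinity, and that $\sqrt{\log N}\,\ell_\alpha^{-1}\log\ell_\alpha\to0$ uniformly. Then, with the infimum taken over all estimators,*
$$\inf_{\tilde f}\sup_{\alpha\in\mathcal K}\mathcal R_\alpha(\tilde f)=\sigma\Big\{\Psi\big(\sqrt{2\log N}\big)+o(1)\Big\}.$$
*If $\mathcal K$ consists of all rotations of one class, $\log N$ may be replaced by $\sum_{i<j}\log(s_i/s_j)$.*

*Proof.* The lower bound is Proposition 6.1(b). For the upper bound, let $\nu$ be uniform on a largest separated subset, and choose $v$ so that $n_\alpha=(\log N)^{1/4}$. Then $\lambda_\alpha(\nu)\le\sqrt{2\log N}+o(1)$, and the scale is $\nu$-regular with $M=5$. So Theorem 5.1 applies. The last assertion follows from Proposition 4.1(b). $\square$
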